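# Counting Selections: The Exact Sample Cost of Selecting Features by their Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature selection method that uses prior knowledge, such as properties of the features (*meta-features*), chooses from a restricted class $\mathcal H$ of feature sets. Its generalization bounds charge $\log|\mathcal H|$ for this choice. The charge comes from a union bound, which ignores how the sets overlap, and matching lower bounds have been available for particular classes only. We determine the true charge for every class.

Without a margin the union bound is always tight. For sets of $n$ features, the VC-dimension of joint selection and linear classification is of order $n+\log|\mathcal H|$. It equals $(1+o(1))\log_2|\mathcal H|$ when the second term dominates, and in the same regime the minimax risk for a Gaussian mean supported on a member of $\mathcal H$ is $(2+o(1))\ln|\mathcal H|$. It follows that any learner of linear classifiers, whatever it knows about the features, is matched up to a constant factor by a prior over feature sets.

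For a linear SVM the union bound can be far from tight. If the squared ratio of radius to margin is $t\le n$, the sample cost is of order $t+\log\Pi_t$, where $\Pi_t$ is the largest number of different sets that remain after ordering the features and keeping the first $t$ features of each selection. Our main tool is a combinatorial theorem: every family of sets can be turned into a full product of almost the same size by identifying features.

**Keywords:** feature selection, meta-features, VC-dimension, structured sparsity, lower bounds

## 1. Introduction

A learner that chooses its features and its classifier from the same training set can overfit in both steps. When there are many candidate features, the first step is often the more dangerous. Krupka, Navot and Tishby (2008) proposed to describe each feature by a few meta-features and to learn a rule that selects features by their description. Such rules can produce only a limited class $\mathcal H$ of feature sets. Their analysis bounds $|\mathcal H|$, either by the number of steps of a search or by the VC-dimension of the rules, and then takes a union bound over $\mathcal H$.

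This shows that some meta-features reduce overfitting, but it does not say how much a given set of meta-features is worth. Similar rules select nearly the same features, so the events in the union bound are strongly dependent. In other learning problems such dependence makes counting useless: a union of any number of threshold functions has VC-dimension one. For an arbitrary class of selections, the immediate lower bounds are the size of one selection and the logarithm of the number of features in use. Their sum can be as small as about $\sqrt{\log|\mathcal H|}$. One might therefore hope to design meta-features that allow very many selections at little cost.

We show that without a margin this is impossible. Up to a term that depends on the size of the selections, two classes with the same number of members are equally hard, even in the leading constant. This holds for nonlinear classifiers too, and it holds for estimation when the features are independent.

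With a margin the hope is partly realized. The cost of selection for a linear Support Vector Machine (SVM) does depend on how the sets overlap, and we identify the quantity that governs it. One consequence is that discarding a fixed number of features has a cost independent of the total number of features. Another is that, in the worst case, $k$ meta-features with linear rules help an SVM only when $k$ is small relative to the squared ratio of radius to margin. It is not enough that $k$ be small relative to the number of selected features. Table 1 lists the main results.

| Problem | Cost, for every class $\mathcal H$ | Result |
|---|---|---|
| Linear classification | $\asymp n+\log\lvert\mathcal H\rvert$ | Corollary 5 |
| Classifiers of VC-dimension $d$ that use all $n$ inputs | $(1+o(1))\log\lvert\mathcal H\rvert$ if $\log\lvert\mathcal H\rvert\gg n+d$ | Theorem 4 |
| Linear SVM with $(\text{radius}/\text{margin})^2\le t$ | $\asymp\min(t,n)+\log\Pi_t$ | Theorem 10 |
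| Gaussian mean estimation | $\asymp n+\ln\lvert\mathcal H\rvert$, and $(2+o(1))\ln\lvert\mathcal H\rvert$ if $\ln\lvert\mathcal H\rvert\gg n$ | Theorem 14 |

Table 1: The cost of joint selection and learning.

Section 2 sets up the framework, and Section 3 proves the combinatorial theorem. Section 4 treats classification without a margin and Section 5 treats SVM. In Section 6 we turn to independent features. Section 7 works out examples, and Section 8 discusses what remains open.

### 1.1 Related Work

The closest results are Theorems 4 and 8 of Krupka et al. (2008), which are upper bounds. Counting bounds for wrapper methods appear in Ng (1998). Tight bounds are known when every set of $n$ features may be selected. Littlestone (1988) gave the lower bound for disjunctions, Abramovich and Grinshtein (2019) treat linear classifiers, and Beretta et al. (2025) treat the identification of relevant variables. Littlestone's construction divides the features into blocks and chooses one feature freely from each block. We use the same construction. Our contribution is to show that such blocks can be found in any class.

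In structured sparsity, upper bounds of the form "dimension plus logarithm of the number of models" hold in great generality (Birgé and Massart, 2001; Baraniuk et al., 2010; Huang et al., 2011; Gao et al., 2020). Lower bounds have been proved one structure at a time (for example, Lounici et al., 2011; Cai et al., 2022), or under a separation assumption (Blumensath and Davies, 2009). The constant 2 for unrestricted sparse means is due to Donoho et al. (1992). Among statements about arbitrary families, Barvinok and Samorodnitsky (2007) relate the cardinality of a family to the maximum weight of a member under random weights. Fan et al. (2025) give a lower bound for online combinatorial optimization in which $\log|\mathcal H|$ is divided by the logarithm of the dimension. We know of no earlier matching bound for arbitrary $\mathcal H$ in the problems of Table 1.

Several of our techniques have a history. The reduction to transversals is due to Erdős and Kleitman (1968). Treating one coordinate at a time resembles the thickness argument of Raz and McKenzie (1999) and extraction from block sources (Chor and Goldreich, 1988). The ratio of radius to margin on the selected features is the selection criterion of Weston et al. (2000). Our upper bound for it combines Maurey's sampling argument (Pisier, 1981) with the shared random order of priority sampling (Duffield et al., 2007). The counts that arise are related to shallow-cell complexity (Chan et al., 2012) and to chain length (Brakensiek and Guruswami, 2025). Our use of mutual information in Section 6 follows the method used for all-or-nothing transitions (Niles-Weed and Zadik, 2020).

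## 2. Framework and Notation

The features are numbered $1,\dots,N$. An instance is a vector $x$ of feature values, and $x_S$ is its restriction to a set $S$. Labels are $\pm1$, and $\operatorname{sign}(0)=1$. A *selection* is a nonempty set of features, and a *selection class* $\mathcal H$ is a nonempty family of selections. We write
$$n=\max_{S\in\mathcal H}|S|,\qquad L=\log|\mathcal H|.$$
The symbol $\log$ refers to base 2 and $\ln$ to base $e$.

In the setting of Krupka et al. (2008), feature $j$ has a vector of meta-features $\mathbf u(j)\in\mathbb R^k$, and a rule $h:\mathbb R^k\to\{0,1\}$ selects $\{j:h(\mathbf u(j))=1\}$. Then $\mathcal H$ consists of the sets of size $n$ selected by a given family of rules. Our theorems make no assumption on how $\mathcal H$ arose.

The letters $c$ and $C$ denote positive absolute constants. We write $f\asymp g$ if $cg\le f\le Cg$. We use Sauer's lemma in the following form: a class of VC-dimension at most $d$ labels $m\ge d\ge1$ instances in at most $(em/d)^d$ ways. Appendix B collects the notation.

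## 3. Finding a Product in a Selection Class

The simplest selection classes are products, in which one feature is chosen from each of several blocks. A general class need not contain a product, since the choice in one block may determine which features are available in the next. However, different features can take the same values on the instances. It is therefore enough to find a product after some features have been identified with one another. We express the identification by colors.

**Definition 1** *A* box *in a family of sets $\mathcal G$ consists of disjoint blocks $A_1,\dots,A_r\subseteq\bigcup\mathcal G$, integers $b_i\ge0$, and colorings $\phi_i:A_i\to\{\pm1\}^{b_i}$ with the following property. For every choice of colors $y=(y_1,\dots,y_r)$ there is a member*
$$S_y=\{j_1(y),\dots,j_r(y)\}\in\mathcal G\quad\text{with}\quad j_i(y)\in A_i,\quad \phi_i(j_i(y))=y_i\quad\text{for all } i.$$
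*The* length *of the box is $B=\sum_i b_i$.*

The sets $S_y$ are distinct, so $B\le\log|\mathcal G|$. We will show that this bound is nearly attained. The next lemma colors a single block.

**Lemma 2** *Let $P$ and $A$ be finite sets and let $T\subseteq P\times A$ be nonempty. There are integers $a,b\ge0$, a nonempty set $T'\subseteq P$ and a coloring $\phi:A\to\{\pm1\}^b$ such that:*

1. *for every $p\in T'$, all colors occur in $\{j:(p,j)\in T\}$;*
2. $2^a|T'|\le|T|\le 8(a+2)^3\,2^b\,|T'|$.

**Proof** The degree of $p$ is the number of $j$ with $(p,j)\in T$. Let $P_a$ be the set of $p$ whose degree lies in $[2^a,2^{a+1})$. Since $\sum_{a\ge0}\frac1{(a+1)(a+2)}=1$, for some $a$ at least a fraction $\frac1{(a+1)(a+2)}$ of $T$ has its first coordinate in $P_a$. For this $a$,
$$2^a|P_a|\le|T|\le(a+1)(a+2)2^{a+1}|P_a|.$$
Set $b=\lfloor a-\log(a+1)\rfloor\ge0$ and color the elements of $A$ independently and uniformly. A fixed $p\in P_a$ misses some color with probability at most
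$$2^b\exp(-2^{a-b})\le2^ae^{-(a+1)}<\tfrac12 .$$
Fix a coloring for which at least half of $P_a$ misses no color, and let $T'$ be the set of these elements. The second claim follows from $|P_a|\le2|T'|$ and $2^a\le2^{b+1}(a+1)$. ∎

Algorithm 1 applies the lemma from the last block to the first. Each step may discard many tuples. The next step measures degrees only among the survivors, so the colorings already chosen remain valid.

---

**Algorithm 1** Building a box in a family $\mathcal G$

1. Keep the members of $\mathcal G$ that have the most common size, $r$.
2. Partition the features that occur in them into $A_1,\dots,A_r$ so that as many members as possible have one feature in each block. Let $T_r\subseteq A_1\times\dots\times A_r$ be the set of these members.
3. For $i=r,\dots,1$, apply Lemma 2 to $T_i$ with $P=A_1\times\dots\times A_{i-1}$ and $A=A_i$. Call the results $a_i$, $b_i$, $T_{i-1}$ and $\phi_i$.
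4. Return the blocks and their colorings.

---

**Theorem 3** *Let $\mathcal G$ be a family of $2^L$ sets, each of size at most $n$, where $n\ge1$. Then $\mathcal G$ has a box with at most $n$ blocks and length*
$$B\ \ge\ L-3n\log\Big(8+\frac{4L}{n}\Big)\ \ge\ \frac L2-13n .$$

**Proof** We first check that Algorithm 1 returns a box. The set $T_0$ consists of the empty tuple. Every tuple in $T_{i-1}$ extends to a tuple in $T_i$ whose last feature has any prescribed color. Extending $r$ times gives $S_y$.

Step 1 keeps a fraction at least $1/(n+1)\ge2^{-n}$ of $\mathcal G$. Under a uniformly random partition, a set of size $r$ has one feature in each block with probability $r!/r^r\ge e^{-r}$. Hence $\log|T_r|\ge L-3n$. (If $r=0$, steps 2 and 3 do nothing.)

Multiplying the inequalities of Lemma 2 over $i$ gives $\sum_ia_i\le\log|T_r|\le L$ and
$$\log|T_r|\le B+3n+3\sum_{i=1}^r\log(a_i+2)\le B+3n+3n\log\Big(2+\frac Ln\Big).$$
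The last step pads the $a_i$ with zeros to $n$ terms and uses concavity. This proves the first inequality of the theorem. The second holds because $3\log(8+4z)\le z/2+13$ for $z\ge0$. ∎

## 4. The Joint Problem without a Margin

In this section we find the VC-dimension of joint selection and classification. We then use it to describe what any learner can gain from knowledge about the features.

### 4.1 The VC-dimension for Every Selection Class

Suppose that all selections have size $n$ and that features take values in an arbitrary set $\mathcal X$. Let $\mathcal C$ be a class of classifiers $g:\mathcal X^n\to\{\pm1\}$ that is closed under permuting the inputs. The *joint class* consists of the maps $x\mapsto g(x_S)$ with $g\in\mathcal C$ and $S\in\mathcal H$.

An input is *relevant* to $g$ if changing that input alone can change the label. Let $r$ be the largest number of relevant inputs of a member of $\mathcal C$, and assume $r\ge1$. Let $\mathcal H_r$ be the family of all $r$-element subsets of selections, and put $L_r=\log|\mathcal H_r|$. For linear classifiers, conjunctions and neural networks we have $r=n$, and so $L_r=L$.

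**Theorem 4** *If $\mathcal C$ has VC-dimension at most $d$, where $d\ge1$, then the VC-dimension $V$ of the joint class satisfies*
$$L_r-3r\log\Big(8+\frac{4L_r}r\Big)\ \le\ V\ \le\ L_r+d\log\Big(9+\frac{6L_r}d\Big).$$
*In particular, $V=(1+o(1))L_r$ as $L_r/(r+d)\to\infty$, uniformly over $\mathcal H$ and $\mathcal C$.*

**Proof** For the lower bound take the box that Theorem 3 gives in $\mathcal H_r$. It has $r$ blocks. Choose $g\in\mathcal C$ with $r$ relevant inputs and regard it as a function of these inputs alone. For each $i\le r$ choose points $z^{i,+},z^{i,-}\in\mathcal X^r$ that differ only in coordinate $i$ and have $g(z^{i,\pm})=\pm1$.

We define one instance for each pair $(i,\beta)$ with $1\le\beta\le b_i$.

- A feature in a block $A_{i'}$ with $i'\ne i$ takes the value $z^{i,+}_{i'}=z^{i,-}_{i'}$.
- A feature $j\in A_i$ takes the value $z_i^{i,+}$ or $z_i^{i,-}$ according to the sign $\phi_i(j)_\beta$.
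- All other features take arbitrary values.

Given $y$, choose a selection that contains $S_y$ and permute $g$ so that it reads $j_1(y),\dots,j_r(y)$. This classifier gives instance $(i,\beta)$ the label $(y_i)_\beta$. Thus the $B$ instances are shattered.

The upper bound is the usual counting argument. Every joint classifier depends only on the features of some $T\in\mathcal H_r$. By closure under permutations, those that depend only on $T$ can all be written using one fixed selection that contains $T$. They therefore form a class of VC-dimension at most $d$. If $V\ge d$, Sauer's lemma gives
$$V\le L_r+d\log(eV/d).\tag{1}$$
Since $\log(ez)\le z/2+1.53$, we get $V\le2L_r+3.06d$. Substituting this in (1) gives the claim. If $V<d$ the claim is immediate. ∎

For linear classifiers the selections need not have equal sizes.

**Corollary 5** *For any selection class, the VC-dimension $V$ of the classifiers $\operatorname{sign}\langle w,x\rangle$ with $w$ supported on a selection satisfies*
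$$\max(n,\ L/2-13n)\le V\le2L+4n .$$
*Hence $V\asymp n+L$.*

**Proof** The counting argument (1) applies with $L$ and $n$ in place of $L_r$ and $d$, and gives the upper bound. The coordinate vectors of a largest selection are shattered, so $V\ge n$. Finally, given a box, define
$$x^{i,\beta}_j=\begin{cases}\phi_i(j)_\beta&\text{if } j\in A_i,\\ 0&\text{otherwise.}\end{cases}\tag{2}$$
The indicator vector $w$ of $S_y$ has $\langle w,x^{i,\beta}\rangle=(y_i)_\beta$, so $V\ge B$. ∎

### 4.2 Every Learner is Matched by a Prior

A learner need not work with a fixed selection class. It may use meta-features in any way, favor some features over others, and return a classifier of any form. We describe it only by its performance.

For a learner $\mathcal A$ and a selection $S$, let $m_{\mathcal A}(S)$ be the least $m\ge1$ with the following property. Given $m$ or more examples from any distribution labeled by $\operatorname{sign}\langle w,x\rangle$, with $w$ supported on $S$, the learner has expected error at most $1/8$. If there is no such $m$, put $m_{\mathcal A}(S)=\infty$. A *prior* is a function $\pi\ge0$ on selections with $\sum_S\pi(S)\le1$.

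**Theorem 6** *For every learner $\mathcal A$ there is a prior $\pi$ such that*
$$|S|+\log\frac1{\pi(S)}\le59\,m_{\mathcal A}(S)\quad\text{for all }S.$$
*Conversely, for every prior $\pi$ there is a learner $\mathcal A$ with $m_{\mathcal A}(S)\le C\big(|S|+\log\frac1{\pi(S)}\big)$ for all $S$.*

**Proof** Fix $m$ and suppose that the class $\{S:m_{\mathcal A}(S)\le m\}$ is nonempty. Its joint VC-dimension is less than $2m$. Otherwise, take the uniform distribution on $2m$ shattered instances and label them at random. A test instance is absent from a sample of size $m$ with probability at least $1/2$, so some labeling forces expected error at least $1/4$.

By Corollary 5, the sets in this class have size at most $2m$, and there are at most $2^{56m}$ of them. Hence $\pi(S)=2^{-57m_{\mathcal A}(S)}$ has total mass at most $\sum_{m\ge1}2^{-m}=1$, and it satisfies the inequality.

The converse is standard. Return a consistent classifier whose selection minimizes $|S|+\log(1/\pi(S))$. In a class of VC-dimension $d$, a sample of size $C(d+\log(1/\delta))$ ensures, with probability $1-\delta$, that all consistent classifiers have error at most $1/16$ (Blumer et al., 1989). Apply this with $\delta=\pi(S)/16$ to every selection whose penalty is no larger than that of the target. ∎

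Thus, in this distribution-free sense, everything that meta-features can contribute is captured by a code length for feature sets.

## 5. The Joint Problem for SVM

An SVM often uses more features than it has training instances, and then the bound $n+L$ says nothing. In this section we replace $n$ by a margin parameter. We will see that $L$ must be replaced as well.

Let $t\ge2$ be an integer. A pair $(S,w)$, with $w$ supported on $S\in\mathcal H$, *fits* an example $(x,y)$ *at level $t$* if
$$y\langle w,x\rangle\ge1\qquad\text{and}\qquad\|w\|^2\,\|x_S\|^2\le t .$$
So a sample can be fitted at level $t$ exactly when, on some selection, it is separable through the origin with squared ratio of radius to margin at most $t$. Features outside the selection may take any values. Let $V_t$ be the largest number of instances all of whose labelings can be fitted at level $t$.

The number $V_t$ is the VC-dimension of a partial concept class, and it determines the sample complexity. Consider the distributions that are fitted almost surely by one pair. To reach error $\epsilon$ with probability $1-\delta$ on all of them, $O((V_t+\log(1/\delta))/\epsilon)$ examples suffice. For small $\epsilon$ and $\delta$, $\Omega((V_t-1)/\epsilon)$ examples are necessary (Alon et al., 2021; Aden-Ali et al., 2023).

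### 5.1 Counting Heads

**Definition 7** *Given a linear order on the features, the $t$-*head *of a selection $S$ is the set of its first $\min(t,|S|)$ features. Let $\Pi_t$ be the maximum, over all orders, of the number of different $t$-heads of members of $\mathcal H$. Let $\Lambda_t$ be the maximum, over all sets of features $A$, of the number of different sets $S\cap A$ with $S\in\mathcal H$ and $|S\cap A|\le t$.*

The count $\Pi_t$ is nondecreasing in $t$, and $\Pi_t=\Lambda_t=|\mathcal H|$ for $t\ge n$. The following lemma compares the two counts and shows that constant factors in $t$ matter little.

**Lemma 8** *For all integers $t,K\ge1$:*

1. $\Lambda_t\le\Pi_t\le(1+et\,\Pi_1)\Lambda_t$;
2. $\log\Lambda_{Kt}\le2K\log\Lambda_t+26Kt$.

**Proof** If $A$ is placed first in the order and $|S\cap A|\le t$, then the $t$-head of $S$ determines $S\cap A$. Hence $\Lambda_t\le\Pi_t$.

Now fix an order. A head with fewer than $t$ features is a whole selection, so there are at most $\Lambda_t$ of these. Let $E$ be the set of features that are last in some head of size $t$. A head that ends at $j$ is the intersection of a selection with the features up to $j$. So each $j\in E$ accounts for at most $\Lambda_t$ heads.

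To bound $|E|$ we use the sampling argument of Clarkson and Shor (1989). Mark each feature independently with probability $1/t$, and move the marked features to the front without changing their relative order. A feature in position $t$ of a selection becomes its first feature with probability at least $\frac1t(1-\frac1t)^{t-1}\ge\frac1{et}$. In any order at most $\Pi_1$ features are first in some selection. Thus $|E|\le et\,\Pi_1$, which proves part 1.

For part 2, apply Theorem 3 to a family of $\Lambda_{Kt}$ intersections $S\cap A$ of size at most $Kt$. The box has at most $Kt$ blocks and length $B\ge\frac12\log\Lambda_{Kt}-13Kt$. Take the $t$ blocks with the largest $b_i$, or all blocks if there are fewer, and let $A'\subseteq A$ be their union. These $b_i$ sum to at least $B/K$. The sets $S_y\cap A'$ therefore give at least $2^{B/K}$ different intersections of selections with $A'$, each of size at most $t$. Hence $B\le K\log\Lambda_t$. ∎

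The next lemma shows that an SVM can nearly be replaced by a classifier on a head. The point is that a single order serves half of all the labelings. We allow offsets because they are needed in Section 5.3.

**Lemma 9** *Let $x^1,\dots,x^m$ be instances and $\tau_1,\dots,\tau_m$ real numbers. Suppose that for every $y\in\{\pm1\}^m$ there are $S\in\mathcal H$ and $w$ supported on $S$ with*
$$y_i(\langle w,x^i\rangle-\tau_i)\ge1\quad\text{and}\quad\|w\|^2\|x^i_S\|^2\le t\qquad\text{for all } i.$$
*Then $m\le4\log\Pi_s+13s$, where $s=160t$.*

**Proof** Assume $m\ge s$. Put $v_j=\frac1m\sum_i(x^i_j)^2$. Draw independent variables $U_j$ uniformly from $(0,1)$, and order the features by increasing $U_j/v_j$, with those that have $v_j=0$ last. This order does not depend on $y$.

Fix $y$ and its pair $(S,w)$. Let
$$T=\{j\in S:U_j<40\|w\|^2v_j\},\qquad p_j=\min(1,\,40\|w\|^2v_j).$$
The set $T$ is an initial segment of $S$. It contains each $j\in S$ independently with probability $p_j$, and
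$$\mathbb E|T|\le40\|w\|^2\cdot\frac1m\sum_i\|x^i_S\|^2\le40t .$$
Define $w'_j=w_j/p_j$ for $j\in T$ and $w'_j=0$ otherwise. Features with $p_j=0$ contribute nothing to $\langle w,x^i\rangle$, so
$$\mathbb E\,\frac1m\sum_i\langle w'-w,x^i\rangle^2=\sum_{j\in S:\ 0<p_j<1}w_j^2v_j\Big(\frac1{p_j}-1\Big)\le\frac1{40}.$$
By Markov's inequality, with probability at least $1/2$ we have $|T|\le s$ and a mean squared difference of at most $1/10$. In that case $w'$ is supported on the $s$-head of $S$, and $\operatorname{sign}(\langle w',x^i\rangle-\tau_i)=y_i$ for all but at most $m/10$ indices.

Fix $U$ for which this happens for at least half of the labelings. The weight vectors on one head produce a class of VC-dimension at most $s$, and so at most $(em/s)^s$ sign patterns. A Hamming ball of radius $m/10$ has at most $2^{m/2}$ points. Therefore
$$2^{m-1}\le\Pi_s\,(em/s)^s\,2^{m/2}.$$
Using $\log(ez)\le z/4+3$ we obtain $m/4\le1+\log\Pi_s+3s$, which implies the lemma. ∎

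### 5.2 The Dimension at Every Margin

We can now give the main result on SVM.

**Theorem 10** *For every selection class and every integer $t\ge2$,*
$$V_t\ \asymp\ \min(t,n)+\log\Pi_t .$$

**Proof** *Upper bound.* For $t\ge n$ use Corollary 5. For any $t$, Lemma 8 gives
$$\log\Pi_{160t}\le\log(1+160et\,\Pi_1)+320\log\Lambda_t+Ct\le C'(t+\log\Pi_t).\tag{3}$$
Together with Lemma 9 this covers $t<n$.

*Lower bound.* We give three constructions.

First, take $\min(t,n)$ coordinate vectors inside a largest selection. Weights equal to the labels fit them at level $t$. So $V_t\ge\min(t,n)$.

Second, take a set $A$ that attains $\Lambda_t$, and apply Theorem 3 to the corresponding family of intersections. Use the instances (2), which vanish outside $A$. Given $y$, choose $S\in\mathcal H$ with $S\cap A=S_y$, and let $w$ be the indicator of $S_y$. Then $\|w\|^2\le t$ and $\|x^{i,\beta}_S\|=1$. So
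$$V_t\ge\tfrac12\log\Lambda_t-13\min(t,n).$$

Third, number the features in an order that attains $\Pi_1$, and let $m=\lfloor\log\Pi_1\rfloor$. Assign vectors $\sigma(j)\in\{\pm1\}^m$ to the features so that every vector is assigned to the first feature of some selection. Put $x^i_j=2^{-j}\sigma(j)_i$. If $j$ is first in $S$, then $w=2^je_j$ has $\langle w,x^i\rangle=\sigma(j)_i$ and $\|w\|^2\|x^i_S\|^2\le4/3$. So $V_t\ge\lfloor\log\Pi_1\rfloor$.

Thus each of $\min(t,n)$, $\log\Lambda_t$ and $\log\Pi_1$ is at most $CV_t$. For $t<n$, part 1 of Lemma 8 completes the proof. For $t\ge n$ we have $\Pi_t=\Lambda_t$. ∎

### 5.3 Wrapper Methods and Kernels

Theorem 10 describes the best learner. A wrapper method needs a bound that holds for all pairs $(S,w)$ at once, and Lemma 9 provides one when the radius is bounded in advance.

Suppose that $\|x_S\|\le1$ for all instances and all $S\in\mathcal H$. Consider the functions $\langle w,x\rangle$ with $\|w\|\le1$ and $w$ supported on a selection. For $0<\gamma<1$, rescale $w$ and the offsets by $1/\gamma$. Lemma 9 and (3) then show that the fat-shattering dimension at scale $\gamma$ is at most $C(t+\log\Pi_t)$, where $t=\lceil\gamma^{-2}\rceil$. The margin bound of Bartlett (1998) can therefore be applied directly to the joint class, with no union bound over $\mathcal H$.

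It is not enough to observe a small radius on the training set. Let all selections have size $n\ge2$, and take a box in which $b_1$ is smallest. For $i\ge2$, define instance $(i,\beta)$ to be $1$ on $A_1$, to be $-2n$ on the features $j\in A_i$ with $\phi_i(j)_\beta=-1$, and to be $0$ elsewhere. There are at least $B/2$ such instances. Label them all $+1$ and draw them uniformly.

Put weight $1$ on $j_1(y)$ and weight $1/n$ on the rest of $S_y$. This pair fits instance $(i,\beta)$ at level 2 if $(y_i)_\beta=1$, and misclassifies it otherwise. So with at most $B/4$ examples, some pair fits the whole sample at level 2 and has error at least $1/2$.

The saving in Theorem 10 also depends on linearity. On inputs in $\{0,2\}^n$, the Gaussian kernel classifier $\operatorname{sign}(3e^{-\|z\|^2}-2)$ has constant margin, and all of its inputs are relevant. By Theorem 4, selection for this single classifier shatters $(1-o(1))L$ instances when $L\gg n$.

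## 6. Independent Features

The instances above make many features identical. One might suspect that counting is tight only because of this redundancy. In this section we show that it remains tight for independent Gaussian features.

Let $\Theta$ be the set of vectors supported on a member of $\mathcal H$. Given a box, we weight each block by the number of bits it carries:
$$\theta_y=\sum_i\mu_i\,e_{j_i(y)},\qquad\mu_i^2=2b_i\ln2 .\tag{4}$$

**Lemma 11** *The set $\Theta$ contains at least $2^{c(n+L)}$ unit vectors whose pairwise inner products are at most $1/2$.*

**Proof** A greedy choice among the normalized sign vectors on a largest selection gives at least $e^{n/8}$ such vectors, by Hoeffding's inequality. This suffices if $L\le64n$.

Otherwise take the box of Theorem 3 and normalize the vectors (4). Features of different colors are different, so the inner product for $y$ and $y'$ is at most $B^{-1}\sum_{i:y_i=y'_i}b_i$. For a fixed $y$ this exceeds $1/2$ for at most $2^n2^{B/2}$ values of $y'$, as we see by first choosing the set of blocks on which $y$ and $y'$ agree. A greedy choice gives at least $2^{B/2-n}\ge2^{L/4-8n}\ge2^{L/8}$ vectors. ∎

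**Corollary 12** *The following hold for every selection class.*

1. *Let the features be independent standard Gaussians. A learner that reaches error below $1/6$ with probability at least $1/2$, for every target $\operatorname{sign}\langle w,x\rangle$ with $w\in\Theta$, needs at least $c(n+L)-1$ examples.*
2. *A matrix that preserves all distances within $\Theta$ up to a factor of 2 has at least $c(n+L)$ rows.*

**Proof** Any two classifiers from Lemma 11 disagree with probability at least $1/3$, so a hypothesis succeeds for at most one of them. For fixed instances and fixed internal randomness, $m$ labels lead to at most $2^m$ hypotheses. Averaging over the targets proves part 1.

For part 2, the images of the vectors lie in a ball of radius 2 and are at distance at least $1/2$ from each other. By comparing volumes, there are at most $9^m$ such points in $\mathbb R^m$. ∎

Part 2 shows that the $O(n+L)$ measurements of model-based compressive sensing (Blumensath and Davies, 2009; Baraniuk et al., 2010) are necessary for a stable embedding of every model.

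For estimation we can also find the leading constant. We observe $X=\theta+Z$, where $Z$ is a standard Gaussian vector. The minimax risk is
$$R(\mathcal H)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta}\ \mathbb E\|\hat\theta(X)-\theta\|^2 .$$

**Lemma 13**

1. *If $\mathcal H$ has a box of length $B$, and $\lambda=B\ln2$, then $R(\mathcal H)\ge2\lambda-\sqrt{8\lambda(n+\sqrt{n\lambda})}$.*
2. *For every positive prior $\pi$ on $\mathcal H$ and every $\eta\in(0,1)$, there is an estimator whose risk at each $\theta$ supported on $S\in\mathcal H$ is at most*
$$\frac{2\ln(1/\pi(S))+n\ln(1/\eta)}{1-\eta}.$$

Appendix A contains the proof. Bounds like the second one are known from model selection (Birgé and Massart, 2001). We prove it because we need its constant.

**Theorem 14** *For every selection class, with $\ell=\ln|\mathcal H|$,*
$$R(\mathcal H)\asymp n+\ell\qquad\text{and}\qquad|R(\mathcal H)-2\ell|\le C\big(n+n^{1/4}\ell^{3/4}\big).$$

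**Proof** Part 2 of Lemma 13, with the uniform prior and $\eta=n/(2n+\ell)$, gives
$$R(\mathcal H)\le2\ell+4n+2n\ln(2+\ell/n).$$
Theorem 3 gives a box with $\ell-Cn\ln(2+\ell/n)\le\lambda\le\ell$, to which we apply part 1. Both $n\ln(2+\ell/n)$ and $\sqrt{n\ell}$ are at most $C(n+n^{1/4}\ell^{3/4})$, so the second claim follows.

The second claim gives $R(\mathcal H)\ge\ell$ once $\ell/n$ exceeds a constant. Also $R(\mathcal H)\ge n$, since $n$ is the minimax risk on a single largest selection. This proves the first claim. ∎

## 7. What Meta-features are Worth

We illustrate the theorems on three kinds of selection classes. In the statements about SVM we assume $2\le t\le n$.

1. *Direct selection.* Let $\mathcal H$ contain all sets of size $n$. In any order, the $t$-heads are exactly the $t$-element subsets of the first $N-n+t$ features. Hence
$$V_t\asymp t\log\Big(2+\frac{N-n}t\Big).$$
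The cost depends on the number of discarded features and not on the total. For example, discarding $t$ features changes the sample complexity by only a constant factor. The union bound charges about $t\log(N/t)$ for it.

2. *Linear rules on $k$ meta-features*, with $2\le k\le n$. Krupka et al. (2008) bound the joint VC-dimension with linear classifiers by $O((n+k\log N)\log n)$. Put $q=\lfloor k/2\rfloor$. For fixed $k$ and $n$, halfspaces cut off $O(N^q)$ sets of size $n$ from any $N$ points in $\mathbb R^k$ (Clarkson and Shor, 1989).

   This is attained by $\mathbf u(j)=(j,j^2,\dots,j^k)$, for which a linear rule can select any union of $q$ intervals. Divide the features into $q$ groups, each containing $W=\lfloor N/(qn)\rfloor$ disjoint windows of $n$ consecutive features. Fix positive integers $n_1,\dots,n_q$ with sum $n$, and select the first $n_i$ features of one window in group $i$. This gives $W^q$ selections. By Theorem 4, for fixed $k$ and $n$ the largest possible joint VC-dimension is
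$$\big(\lfloor k/2\rfloor+o(1)\big)\log N\qquad\text{as }N\to\infty .$$

   For SVM, intersect these selections with the set of first features of the windows in $\min(q,t)$ of the groups. This shows that $\Lambda_t\ge W^{\min(q,t)}$. For any meta-features, $\Pi_t\le\min(N^t,|\mathcal H|)$ and $L=O(k\log N)$. So for $N\ge n^4$ the largest possible value of $V_t$ is of order
$$t+\min(k,t)\log N .$$
Direct selection costs $t\log N$ in this range. Linear rules therefore improve on it by more than a constant factor, in the worst case, only when $k\ll t$.

3. *Structured sets.* Suppose the features are the vertices of a graph, such as a gene network, and the selections are its connected sets of size $n$. For every graph that has such a set, the VC-dimension and the minimax risk are of order $n$ plus the logarithm of the number of these sets. Likewise, for overlapping groups, hierarchies or any other constraint, finding the rate is the same problem as counting the allowed sets.

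## 8. Summary and Discussion

We determined the sample cost of feature selection for an arbitrary class of selections. Without a margin it is the logarithm of the number of selections. No arrangement of overlaps reduces it, and every learner of linear classifiers is matched by a prior. For a linear SVM the selections must first be truncated to their heads, and the cost is the logarithm of the number of different heads. The lower bounds come from Theorem 3, which may be useful in other learning models. Whenever features are allowed to be copies of one another, it embeds a product problem of nearly the same size in any given selection class.

The results have limits. They concern the worst case over distributions or signals, and a particular data set may be easier. They count training examples, and do not address running time or the number of features that must be measured. The learner that attains Theorem 10 is not known to be efficient.

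One range is also left open. If the classifiers have very small capacity and $L$ is at most of order $n$, the error term in Theorem 4 exceeds the main term. Counting can really fail there. For a fixed OR of all the inputs, with the selections that omit one feature out of $N$, the joint VC-dimension is 1 while $L=\log N$. Theorem 10 settles this range for linear SVM. Finding the corresponding count for kernel machines is a natural next problem.

## Appendix A. A Proof for Lemma 13

Information is measured in nats. For a random vector $\theta$ with finitely many values, put $X_s=\sqrt s\,\theta+Z$ and $M(s)=\mathbb E\|\theta-\mathbb E[\theta\mid X_s]\|^2$. The function $M$ is nonincreasing, and Guo et al. (2005) proved that
$$I(\theta;X_s)=\frac12\int_0^sM(u)\,du .\tag{5}$$

**Part 1.** We may assume $\lambda>0$. Let $y$ be uniform and let $\theta=\theta_y$ be as in (4), so that $\|\theta\|^2=2\lambda$. The density of $X=X_1$ relative to the standard Gaussian is
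$$G(X)=2^{-B}\sum_{y'}\prod_i\exp\big(\mu_iX_{j_i(y')}-\mu_i^2/2\big),$$
and $I(\theta;X)=\lambda-D$, where $D=\mathbb E\ln G(X)$.

Condition on $y$ and on the variables $\xi_i=Z_{j_i(y)}$. The factors in each product involve different blocks and are independent. If $j_i(y')\ne j_i(y)$, then feature $j_i(y')$ is outside $S_y$ and factor $i$ has mean 1. If $j_i(y')=j_i(y)$, then $y'_i=y_i$ and the factor equals $2^{b_i}e^{\mu_i\xi_i}$. Hence
$$\mathbb E[G\mid y,\xi]\le2^{-B}\sum_{y'}\prod_i\Big(1+\mathbf 1[y'_i=y_i]\,2^{b_i}e^{\mu_i\xi_i}\Big)=\prod_i\big(1+e^{\mu_i\xi_i}\big).$$
By Jensen's inequality, the bound $\ln(1+e^z)\le\ln2+\max(z,0)$, and the Cauchy–Schwarz inequality,
$$D\le\sum_i\Big(\ln2+\frac{\mu_i}{\sqrt{2\pi}}\Big)\le n+\sqrt{n\lambda}.$$

Write $R=R(\mathcal H)$. The zero estimator shows that $M(u)\le2\lambda$. Since $\Theta$ is closed under scaling, also $M(u)\le R/u$. We may assume that $z=R/(2\lambda)<1$. Then (5) gives
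$$\lambda-D\le\lambda\big(z+z\ln(1/z)\big).$$
On $(0,1]$ we have $1-z+z\ln z\ge(1-z)^2/2$. Thus $(1-z)^2\le2D/\lambda$, that is, $R\ge2\lambda-\sqrt{8\lambda D}$.

**Part 2.** Regard the pair $(S,\theta)$ as the parameter. We use the minimax theorem in the following form (Le Cam, 1986, Chapter 2). A function of the parameter bounds the risk of some estimator if, under every finitely supported distribution of the parameter, its mean is at least the Bayes risk.

Fix such a distribution. Its Bayes risk is $M(1)$. We have
$$I(\theta;X_s)=I(S;X_s)+I(\theta;X_s\mid S),\qquad0\le I(S;X_s)\le H(S)\le\mathbb E\ln\frac1{\pi(S)} .$$
Given $S$, the estimator $(X_u)_S/\sqrt u$ has risk at most $n/u$. Applying (5) both unconditionally and conditionally on $S$ gives
$$\frac{1-\eta}2M(1)\le I(\theta;X_1)-I(\theta;X_\eta)\le\mathbb E\ln\frac1{\pi(S)}+\frac n2\ln\frac1\eta .$$
This is the required bound on the Bayes risk. ∎

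## Appendix B. Notation Table

| Notation | Short description | Sections |
|---|---|---|
| $N$, $k$, $m$ | numbers of features, meta-features and instances | 2, 4–7 |
| $\mathcal H$ | class of selections | 2 |
| $n$ | size of a largest selection | 2 |
| $L$, $\ell$ | $\log\lvert\mathcal H\rvert$ and $\ln\lvert\mathcal H\rvert$ | 2, 6 |
| $A_i$, $\phi_i$, $b_i$ | block of a box, its coloring, and its number of bits | 3 |
| $S_y$, $B$ | member with colors $y$, and length of the box | 3 |
| $\mathcal C$, $d$ | class of classifiers, and a bound on its VC-dimension | 4.1 |
| $\pi$ | prior over selections | 4.2, 6 |
| $t$ | bound on the squared ratio of radius to margin | 5 |
| $V_t$ | dimension of the joint problem at level $t$ | 5 |
| $\Pi_t$ | largest number of $t$-heads | 5.1 |
| $\Lambda_t$ | largest number of intersections of size at most $t$ | 5.1 |
| $\Theta$, $R(\mathcal H)$ | vectors supported on a selection, and their minimax risk | 6 |

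## References

- F. Abramovich and V. Grinshtein. High-dimensional classification by sparse logistic regression. *IEEE Transactions on Information Theory*, 2019.
- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *FOCS*, 2023.
- N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.
- R. Baraniuk, V. Cevher, M. Duarte, and C. Hegde. Model-based compressive sensing. *IEEE Transactions on Information Theory*, 2010.
- P. L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory*, 1998.
- A. Barvinok and A. Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel Journal of Mathematics*, 2007.
- L. Beretta, N. Harms, and C. Koch. Feature selection and junta testing are statistically equivalent. arXiv:2505.04604, 2025.
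- L. Birgé and P. Massart. Gaussian model selection. *Journal of the European Mathematical Society*, 2001.
- T. Blumensath and M. Davies. Sampling theorems for signals from the union of finite-dimensional linear subspaces. *IEEE Transactions on Information Theory*, 2009.
- A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.
- J. Brakensiek and V. Guruswami. Redundancy is all you need. In *STOC*, 2025.
- T. T. Cai, A. R. Zhang, and Y. Zhou. Sparse group lasso: optimal sample complexity, convergence rate, and statistical inference. *IEEE Transactions on Information Theory*, 2022.
- T. M. Chan, E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *SODA*, 2012.
- B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 1988.
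- K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete and Computational Geometry*, 1989.
- D. Donoho, I. Johnstone, J. Hoch, and A. Stern. Maximum entropy and the nearly black object. *Journal of the Royal Statistical Society B*, 1992.
- N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM*, 2007.
- P. Erdős and D. Kleitman. On coloring graphs to maximize the proportion of multicolored k-edges. *Journal of Combinatorial Theory*, 1968.
- Z. Fan, A. Maiti, K. Jamieson, L. Ratliff, and G. Farina. On the universal near optimality of Hedge in combinatorial settings. In *NeurIPS*, 2025.
- C. Gao, A. van der Vaart, and H. Zhou. A general framework for Bayes structured linear models. *Annals of Statistics*, 2020.
- D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 2005.
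- J. Huang, T. Zhang, and D. Metaxas. Learning with structured sparsity. *Journal of Machine Learning Research*, 2011.
- E. Krupka, A. Navot, and N. Tishby. Learning to select features using their properties. *Journal of Machine Learning Research*, 9:2349–2376, 2008.
- L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
- N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.
- K. Lounici, M. Pontil, S. van de Geer, and A. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Annals of Statistics*, 2011.
- A. Y. Ng. On feature selection: learning with exponentially many irrelevant features as training examples. In *ICML*, 1998.
- J. Niles-Weed and I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. In *NeurIPS*, 2020.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
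- R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica*, 1999.
- J. Weston, S. Mukherjee, O. Chapelle, M. Pontil, T. Poggio, and V. Vapnik. Feature selection for SVMs. In *NIPS*, 2000.
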